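# One-Bit Sufficiency of Conditional Dependence Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*— The modes of the conditional dependence between data $X$ and label $Y$, given side information $S$, are known to be sufficient for inference to first order under weak dependence. We determine how far this extends to arbitrary distributions on finite alphabets. The full set of modes loses at most one bit of $I(X;Y|S)$, and this constant is optimal. If the $X$–$S$ dependence or the conditional dependence has rank at most $r$, the worst-case loss is exactly the capacity of the Z-channel with crossover probability $1/(r+1)$. For features that approximate the conditional dependence with error $\eta$, an explicit predictor built from them and $P_{Y|S}$ has excess log loss at most $\log 2+\eta$. For $\eta\le1$, no predictor can guarantee $\log2+\eta/2$. We also show that the worst-case excess error probability of the full set of modes is $1/4$, and that the worst-case cost of recovering a fixed fraction of the missing bit is linear in the rank of the $X$–$S$ dependence.**

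## I. Introduction

Modal decompositions represent statistical dependence by a list of features, whose optimality for inference is well understood when the dependence is weak [1]. Xu and Zheng [2] extended this approach to problems where a label $Y$ is inferred from a feature of the data $X$ together with side information $S$. They split the joint dependence into a Markov component, which describes the pair $(X,S)$, and a conditional component, and they learn both with a nested H-score. Only the modes of the conditional component are then used for inference. This is justified by [2, Theorem 3], which shows that these modes determine the posterior of $Y$ to first order under weak dependence.

However, side information is often strongly correlated with the data, and then the first-order argument does not apply. The later treatment [3, Section 5] recovers the exact posterior by using the features of both components. The distributed scheme of Yuan, Tang, and Huang [4] transmits only conditional modes, and its guarantees again assume weak dependence. Fröhlich et al. [5] learn the same modes without that assumption, for the purpose of testing conditional independence. We know of no earlier bound on the cost of discarding the Markov features under strong dependence. It is not even evident that this cost stays bounded as the alphabets grow.

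In this paper, we compute the worst-case cost over all distributions on finite alphabets. We first show that, given the conditional modes and $S$, all remaining dependence between $X$ and $Y$ passes through one hidden binary variable. The loss is therefore at most one bit, and we find its exact worst case under a bound on either rank or on the number of labels (Theorem 1). We then give a predictor that keeps the one-bit guarantee for truncated or imperfect features, up to a term linear in their error, and show that such a term is necessary (Theorem 2). Finally, we determine the worst-case excess error probability (Theorem 3) and the order of the communication needed to recover the missing bit (Theorem 4). All results concern population quantities.

## II. Notations

### A. Dependence Components

All alphabets are finite, and logarithms are natural, so one bit equals $\log 2$. We write $[n]=\{1,\dots,n\}$ and $u^\pm=\max\{\pm u,0\}$. As in [2], the metric distribution $R\triangleq P_XP_{S,Y}$ is assumed positive, and $\|\cdot\|$ is the norm of $L^2(R)$. Define

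$$\ell(x,s)\triangleq\frac{P_{X,S}(x,s)}{P_X(x)P_S(s)},\qquad \gamma\triangleq\frac{P_{X,S,Y}}{R}-\ell .$$

Then $\ell-1$ is the Markov component and $\gamma$ is the conditional component [2, Proposition 2]. We have $\sum_yP_{Y|S}(y|s)\gamma(x,s,y)=0$ and, when $\ell(x,s)>0$,

$$P_{Y|X,S}(y|x,s)=P_{Y|S}(y|s)\left(1+\frac{\gamma(x,s,y)}{\ell(x,s)}\right).\tag{1}$$

For $f\colon\mathcal X\to\mathbb R^k$ and $g\colon\mathcal S\times\mathcal Y\to\mathbb R^k$, let $(f\otimes g)(x,s,y)=f^{\mathrm T}(x)g(s,y)$. The modal (singular value) decomposition of $\gamma$ is

$$\gamma=\sum_{i=1}^K\sigma_i\,f_i^*\otimes g_i^*,\qquad\sigma_1\ge\dots\ge\sigma_K>0 .$$

We denote the rank of $\ell-1$ by $\bar K$.

### B. Information Loss

Let $f^*_{[k]}=(f_1^*,\dots,f_k^*)$ and $T\triangleq f^*_{[K]}(X)$. Two symbols $x,x'$ give the same value $t$ of $T$ exactly when $\gamma(x,\cdot,\cdot)=\gamma(x',\cdot,\cdot)$, so we may write $\gamma(t,s,y)$. The information lost by the first $k$ modes is

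$$\Delta_k\triangleq I(X;Y|S)-I\big(f^*_{[k]}(X);Y\big|S\big)=I\big(X;Y\big|S,f^*_{[k]}(X)\big).$$

It equals the smallest excess log loss, relative to the true posterior, of any predictor based on $f^*_{[k]}(X)$ and $S$. We set $\Delta\triangleq\Delta_K$.

We also use $\phi(u)\triangleq u\log u$ and $h(a,b)\triangleq\phi(a+b)-\phi(a)-\phi(b)$ for $a,b\ge0$. The function $h$ is concave and homogeneous of degree one, and $h(\delta,1-\delta)$ is the binary entropy.

## III. Information Loss of Conditional Modes

### A. A Hidden Binary Variable

By (1), the modes determine the direction in which $X$ moves the posterior, but not the distance. The possible posteriors lie on a segment, and we represent its two endpoints by a binary variable. Let $m(t,s)\triangleq-\min_y\gamma(t,s,y)\ge0$.

**Proposition 1.** *With $t=f^*_{[K]}(x)$, the formulas*

$$\begin{aligned}\mathbb P(x,s,y,B=0)&=R(x,s,y)\,[\ell(x,s)-m(t,s)],\\ \mathbb P(x,s,y,B=1)&=R(x,s,y)\,[\gamma(t,s,y)+m(t,s)]\end{aligned}\tag{2}$$

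*define a binary variable $B$ such that $X$ and $Y$ are independent given $(B,S,T)$. Consequently,*

$$\Delta\le\min\{I(X;B|S,T),\,I(Y;B|S,T)\}\le\log2 .$$

Appendix A contains the proof. The next example shows that the whole bit can be lost.

**Example 1** (Switch Source)**.** Fix $N,M\ge2$ and $\alpha,\beta>0$ with $\alpha+\beta=1$. Let $X=(U,V)$ be uniform on $[N]\times[M]$. With probability $\alpha$, set $S=U$ and draw $Y$ uniformly from $[M]$. Otherwise, draw $S$ uniformly from $[N]$ and set $Y=V$. The switch and the draws are independent of $X$.

Then $P_{S,Y}$ is uniform, and

$$\ell-1=\alpha\,(N\mathbb 1_{\{u=s\}}-1),\qquad\gamma=\beta\,(M\mathbb 1_{\{v=y\}}-1).$$

Hence $\bar K=N-1$, $K=M-1$, and $T$ is equivalent to $V$. The modes discard $U$, although comparing $U$ with $S$ indicates whether $V$ can be trusted.

Given $(S,V)$, the probability of a value of $(U,Y)$ depends only on the events $\{U\ne S\}$ and $\{Y\ne V\}$. These events are disjoint, with conditional probabilities $\beta(1-1/N)$ and $\alpha(1-1/M)$. Thus $\Delta$ is the mutual information of their indicators:

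$$\Delta=\phi\Big(\frac\alpha M+\frac\beta N\Big)-\phi\Big(\alpha+\frac\beta N\Big)-\phi\Big(\beta+\frac\alpha M\Big).\tag{3}$$

For $\alpha=\beta=1/2$, this tends to $\log2$ as $N,M\to\infty$.

### B. Exact Worst Case for a Given Rank

For an integer $r\ge1$, let

$$C(r)\triangleq\log\left(1+r\,(r+1)^{-1-1/r}\right).$$

This is the capacity of the Z-channel with crossover probability $1/(r+1)$ [6]. It is less than $\log2$ and tends to $\log2$ as $r\to\infty$.

**Theorem 1.** *For every $r\ge1$,*

$$\sup_{\bar K\le r}\Delta=\sup_{K\le r}\Delta=\sup_{|\mathcal Y|\le r+1}\Delta=C(r),$$

*where each supremum is over all finite alphabets and distributions satisfying the indicated constraint.*

In particular, the worst-case loss for binary labels is $\log(5/4)$, about $0.32$ bit. The proof, in Appendix B, begins with a support reduction of the kind used by Davies [7] and, for information bounds at a given rank, by Lavi [8]. It then rests on a sharp scalar inequality, proved in Appendix C. We do not determine the exact worst case when $K$ and $\bar K$ are constrained simultaneously.

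**Remark 1.** *If $\mathbb E[g(S,Y)|S]=0$, then $\mathbb E[g(S,Y)|X=x]=\sum_{s,y}P_{S,Y}(s,y)\gamma(x,s,y)g(s,y)$, which depends on $x$ only through $t$. The lower bounds on $\Delta$ therefore apply to every collection of features obtained by regressing such residuals on $X$.*

### C. Weak Dependence

A small absolute loss needs only the $X$–$S$ dependence to be weak. A small relative loss does not follow even from the assumption $\|P_{X,S,Y}/R-1\|\le\epsilon$ of [2]. Both statements are proved in Appendix D.

**Proposition 2.** *(a) We have $\Delta\le c_0\|\ell-1\|$, where $c_0\triangleq\max_{u>0}u^{-1}\log(1+u^2)<0.805$. The constant cannot be lowered below $\frac12\log5>0.804$.*

*(b) For all $\epsilon,\delta>0$, some distribution with $(|\mathcal X|,|\mathcal S|,|\mathcal Y|)=(4,3,2)$ satisfies $\|P_{X,S,Y}/R-1\|\le\epsilon$ and $0<I(T;Y|S)\le\delta\, I(X;Y|S)$.*

In (b), the metric distribution varies with $\epsilon$. The example is thus consistent with [2, Theorem 3] for a fixed metric distribution, and shows that the resulting sufficiency is not uniform over metric distributions.

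## IV. Inference

### A. A Rectified Predictor

The bound on $\Delta$ concerns exact values of all the modes, while learned features are truncated and inexact. Given features $f,g$, the posterior estimate in [2, Eq. (32)] is $P_{Y|S}\,(1+f\otimes g)$, which can be negative under strong dependence. We instead use

$$\hat P(y|x,s)\triangleq\frac{P_{Y|S}(y|s)}2\left(1+\frac{[f^{\mathrm T}(x)g(s,y)]^+}{\sum_{y'}P_{Y|S}(y'|s)\,[f^{\mathrm T}(x)g(s,y')]^+}\right),\tag{4}$$

where $0/0$ is read as $1$. This predictor needs the same inputs, namely $f(x)$, $g$, and $P_{Y|S}$. It combines two classical devices: the normalized positive part from maximal coupling [9], and an equal mixture of two predictors [10].

**Theorem 2.** *(a) For every distribution and all features $f,g$, with $\eta\triangleq\|\gamma-f\otimes g\|$,*

$$\mathbb E\left[\log\frac{P_{Y|X,S}(Y|X,S)}{\hat P(Y|X,S)}\right]\le\log2+2\operatorname{arsinh}\frac\eta2\le\log2+\eta .$$

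*In particular, $\Delta_k\le\log2+\big(\sum_{i>k}\sigma_i^2\big)^{1/2}$.*

*(b) For each $\eta\in(0,1]$, there are a distribution and an index $k$ with $\sum_{i>k}\sigma_i^2=\eta^2$ and $\Delta_k>\log2+\eta/2$.*

Appendix E proves both parts. For $\eta\le1$, they determine the worst-case loss beyond the first bit to within a factor of two.

**Remark 2.** *Suppose the nested H-score [2, Eq. (26)] with weight $\lambda$ falls short of its maximum over all feature dimensions by $\Gamma$. Write $e_1=\ell-1-\bar f\otimes\bar g$ for the error of the Markov features $\bar f,\bar g$, and $e_2=\gamma-f\otimes g$. By [2, Eq. (13)], $2\Gamma=\|e_1\|^2+\lambda\|e_1+e_2\|^2$. Since $\|e_2\|\le\|e_1\|+\|e_1+e_2\|$, the excess log loss of (4) is at most $\log2+\sqrt{2(1+1/\lambda)\Gamma}$.*

### B. Error Probability

Let $P_{\mathrm e}(Z)$ be the smallest probability of error in guessing $Y$ from $Z$. The next result, proved in Appendix F, gives the cost of restricting MAP estimation to the modes.

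**Theorem 3.** *The supremum of $P_{\mathrm e}(T,S)-P_{\mathrm e}(X,S)$ over all distributions on finite alphabets is $1/4$.*

**Remark 3.** *Maximizing the linear estimate $P_{Y|S}(1+\gamma)$ has no such guarantee. Let $X=(S,V)$, with $S$ uniform on $[n]$ and independent of the binary pair $(V,Y)$. Let $\mathbb P(V=0)=\mathbb P(Y=1)=\mathbb P(Y=1,V=1)=\epsilon<1/2$. When $V=1$, the linear estimate gives label $1$ the weight $\epsilon+n\epsilon^2/(1-\epsilon)$. For large $n$, the resulting rule errs with probability $1-2\epsilon$, while always guessing $0$ errs with probability $\epsilon$.*

### C. Recovering the Missing Bit

Since only one bit is missing, one might hope that a short extra message about $X$ would restore it. However, the bit depends on both $X$ and $S$, and the encoder does not observe $S$.

**Theorem 4.** *(a) For every distribution and $\delta\in(0,1/2]$, there is a function $W$ of $X$, with at most $(1+4/\delta)^{\bar K}$ values, such that $I(X;Y|S,T,W)\le h(\delta,1-\delta)$.*

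*(b) For every $\delta>0$, there is an integer $r$ with the following property. For each $n\ge1$, some distribution with $K=r$ and $\bar K=nr$ satisfies*

$$I(X;Y|S,T,W)\ge\log2-\delta-\frac{I(W;X)}n$$

*for every $W$ such that $W-X-(S,Y)$ is a Markov chain.*

Bringing the loss below a fixed level in $(0,\log2)$ therefore takes $\Theta(\bar K)$ extra bits in the worst case. Part (b) also covers the Gaussian observation model of [2, Lemma 1]. There, $d$ extra unit-norm features, observed in independent noise, have $I(W;X)\le\frac d2\log(1+\mathsf{snr})$. At fixed $\mathsf{snr}$, one thus needs $d=\Omega(\bar K)$, the order of the entire set of Markov features.

The proof is in Appendix G. Part (b) combines Example 1 with the index problem of one-way communication complexity [11].

## Appendix

### A. Proof of Proposition 1

Since $\ell+\gamma\ge0$, we have $\ell(x,s)\ge m(t,s)$. Both expressions in (2) are therefore nonnegative, and they sum to $P_{X,S,Y}$. For fixed $(t,s)$, each is a function of $x$ times a function of $y$, which gives the conditional independence. The inequalities follow from data processing and $H(B)\le\log2$. □

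### B. Proof of Theorem 1

In this appendix and the next, $N=r+1$ and $C=C(r)$. For $p\in[0,1]$ and $b\ge0$, define

$$F(p,b)\triangleq h(p,b)-p\,h(1,b)-Cb,\qquad\omega(p)\triangleq\max_{b\ge0}F(p,b).$$

**Lemma 1.** *Let $b_0=(N^{N/(N-1)}-1)^{-1}$. Then $\omega(1/N)=F(1/N,b_0)=C/N$. Moreover, $\sum_{j=1}^N\omega(p_j)\le C$ for every probability vector $(p_1,\dots,p_N)$.*

We prove Lemma 1 in Appendix C. It has the following consequence.

**Lemma 2.** *Let $Z,J$ be finite random variables and let $B$ be binary. Suppose that $b_j=\mathbb P(B=1,J=j|Z=z)$ does not depend on $z$, and that the functions $a_j(z)=\mathbb P(B=0,J=j|Z=z)$ span a space of dimension at most $N$. Then $I(Z;B|J)\le C$.*

*Proof of Lemma 2.* The sum $\alpha=\sum_ja_j=1-\sum_jb_j$ is constant, and we may assume $\alpha>0$. For a nonnegative function $a$, set

$$\Psi(a)\triangleq\max_{b\ge0}\big\{h(\mathbb E[a(Z)],b)-\mathbb E[h(a(Z),b)]-Cb\big\}.$$

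Then $\Psi(\lambda a)=\lambda\Psi(a)$ for $\lambda\ge0$, and

$$I(Z;B|J)=\sum_j\big\{h(\mathbb E[a_j(Z)],b_j)-\mathbb E[h(a_j(Z),b_j)]\big\}\le\sum_j\Psi(a_j)+C(1-\alpha).$$

It suffices to show that $\sum_j\Psi(a_j)\le C\alpha$.

Discard the indices with $a_j\equiv0$. The set $\{\lambda\ge0:\sum_j\lambda_ja_j\equiv1\}$ is a bounded polytope containing the point $\lambda_j\equiv1/\alpha$. The linear function $\sum_j\lambda_j\Psi(a_j)$ attains its maximum at a vertex. There the functions $a_j$ with $\lambda_j>0$ are linearly independent, so there are at most $N$ of them.

At this vertex, the functions $a_j'=\lambda_ja_j$ take values in $[0,1]$, and their means $p_j$ sum to one. Concavity and $h(0,b)=0$ give $h(a_j',b)\ge a_j'\,h(1,b)$, so $\Psi(a_j')\le\omega(p_j)$. By Lemma 1, $\alpha^{-1}\sum_j\Psi(a_j)\le\sum_j\omega(p_j)\le C$. □

*Upper bounds.* Suppose $\bar K\le r$. Condition on $T=t$, and take $(Z,J)=(X,S)$. By (2),

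$$b_s=P_S(s)\,m(t,s),\qquad a_s(x)=P_S(s)\,[\ell(x,s)-m(t,s)].$$

The $a_s$ lie in the span of the constant function and the columns of $\ell-1$, which has dimension at most $N$. Hence $I(X;B|S,T)\le C$.

Suppose instead that $K\le r$ or $|\mathcal Y|\le r+1$. Condition on $S=s$, take $(Z,J)=(Y,T)$, and exchange the two values of $B$. By (2), $\mathbb P(B=0,T=t|s,y)$ does not depend on $y$, and

$$\mathbb P(B=1,T=t|s,y)=P_T(t)\,[\gamma(t,s,y)+m(t,s)].$$

These functions of $y$ lie in the span of $1,g_1^*(s,\cdot),\dots,g_K^*(s,\cdot)$, whose dimension is at most $\min\{K+1,|\mathcal Y|\}\le N$. Hence $I(Y;B|S,T)\le C$. In all three cases, Proposition 1 gives $\Delta\le C$.

*Sharpness.* In Example 1, take $N=r+1$ and $\beta/\alpha=Nb_0$, so that $\bar K=r$. As $M\to\infty$, (3) tends to

$$h(\alpha,\beta)-h(\alpha,\beta/N)=\alpha N\,[F(1/N,b_0)+Cb_0]=(\alpha+\beta)C=C .$$

Expression (3) is unchanged when $(\alpha,N)$ and $(\beta,M)$ are exchanged. This gives the same limit with $K=r$ and $|\mathcal Y|=r+1$. □

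### C. Proof of Lemma 1

Let $L(b)=\log(1+1/b)$. We use the standard facts that $bL(b)$ increases to $1$, that $(b+\frac12)L(b)$ decreases to $1$, and that $L(b)\le1/\sqrt{b(1+b)}$. Differentiation gives

$$F_p=\log(1+b/p)-h(1,b),\qquad F_b=\log(1+p/b)-pL(b)-C,$$

$$F_{pp}=\frac{-b}{p(p+b)},\qquad F_{bb}=\frac{-p(1-p)}{b(1+b)(p+b)},\qquad F_{pb}=\frac1{p+b}-L(b).$$

Since $F\le h(1,b)-Cb$ and $F(p,0)=0$, the maximization can be restricted to a fixed compact interval. So $\omega$ is continuous on $[0,1]$.

For $0<p<1$, $F_b$ decreases strictly in $b$ from $+\infty$ to $-C$. The maximizer $b(p)$ is thus unique and smooth, and $\omega'=F_p$ and $\omega''=F_{pp}-F_{pb}^2/F_{bb}$ at $b=b(p)$. Hence $\omega''\le0$ exactly when $|1-(p+b)L(b)|\le\sqrt{(1-p)/(1+b)}$. Because $1-(p+b)L(b)\le(1-p)/(1+b)\le1$, this condition reduces to

$$(p+b)L(b)\le1+\sqrt{\frac{1-p}{1+b}}\qquad\text{at }b=b(p).\tag{5}$$

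*1) The value at $1/N$.* For $p=1/N$, the definition of $b_0$ gives

$$\frac{p+b_0}{p(1+b_0)}=e^C,\qquad(1-p)L(b_0)=\log N .$$

Thus $F_b(p,b_0)=\log p+(1-p)L(b_0)=0$. It follows that $\omega(p)=F-b_0F_b=p\log\frac{p+b_0}{p(1+b_0)}=C/N$.

*2) $\omega$ is concave on $[0,1/2]$.* For $p\le1/2$,

$$F_b(p,p/7)\ge\log8-\tfrac12\log15-\log2>0,$$

so $b=b(p)\ge p/7$. The left side of (5) is at most $8bL(b)$ and at most $(b+\frac12)L(b)$. Using the first bound for $b\le1/14$ and the second otherwise, it is at most $\frac47\log15<1.55<1+1/\sqrt3$. This proves (5) when $b\le1/2$. When $b\ge1/2$, (5) follows from $bL(b)\le1$, $pL(b)\le p/\sqrt{b(1+b)}$, and $p^2/b\le1-p$.

*3) $\omega(p)$ and $b(p)$ are nonincreasing for $p\ge1/2$.* In this range $F_{pb}\le0$. Hence $F_p(p,b)\le F_p(p,0)=0$ and $b'=-F_{pb}/F_{bb}\le0$.

*4) $\omega$ is nondecreasing on $[0,1/8]$, and on $[0,1/4]$ if $N\le4$.* We have $F_b(p,p/2)=\log3-p\log(1+2/p)-C$. For $p\le1/8$, this is at least $\log\frac32-\frac18\log17>0$. For $p\le1/4$ and $N\le4$, it is at least $\frac12\log3-C>0$, since $e^C<3/2$.

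In both cases $z=b(p)/p\ge1/2$, and

$$\omega'(p)\ge\chi(z)\triangleq\log(1+z)-h(1,z/4).$$

Now $\chi(1/2)=\log\frac43-\frac14\log3>0$. Also $\chi'(z)\ge\frac1{1+z}-\frac1{\sqrt{z(z+4)}}\ge0$ for $z\ge1/2$. So $\omega'(p)\ge0$.

*5) The case $N\ge3$.* If all $p_j\le1/2$, Steps 1 and 2 give $\sum_j\omega(p_j)\le N\omega(1/N)=C$. Otherwise, let $p_1>1/2$. Step 4 applies on $[0,1/(2N-2)]$, so Steps 2–4 give

$$\sum_j\omega(p_j)\le\omega(p_1)+(N-1)\,\omega\Big(\frac{1-p_1}{N-1}\Big)\le\omega\Big(\frac12\Big)+(N-1)\,\omega\Big(\frac1{2N-2}\Big)\le N\omega\Big(\frac1N\Big).$$

*6) The case $N=2$.* Here $C=\log\frac54$, $b(1/2)=1/3$, and $\omega'(1/2)=\log\frac54-\frac13\log4$. We show that $\omega(p)+\omega(1-p)$ is nonincreasing on $[1/2,1]$. On $[3/4,1]$, this follows from Steps 3 and 4. On $[1/2,3/4]$, Step 2 gives $\omega'(1-p)\ge\omega'(1/2)$, so it suffices to prove $\omega'(p)\le\omega'(1/2)$.

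First, $F_b(\frac23,\frac14)=\log\frac{44}{15}-\frac23\log5>0$. By Step 3, $b(p)\in[\frac14,\frac13]$ for $p\in[\frac12,\frac23]$. There the left side of (5) is at most $\frac{11}{12}\log5<\frac32$, and the right side is at least $\frac32$. So $\omega$ is concave on this interval, and $\omega'(p)\le\omega'(1/2)$.

Second, $F_b(\frac34,\frac16)=\log\frac{22}5-\frac34\log7>0$, so $b(p)\ge\frac16$ for $p\in[\frac23,\frac34]$. Since $F_p$ is nonincreasing in both arguments for $p\ge1/2$,

$$\omega'(p)\le F_p(\tfrac23,\tfrac16)=\log\tfrac54-h(1,\tfrac16)<\omega'(1/2),$$

where we used $h(1,\frac16)>0.47>\frac13\log4$. □

### D. Proof of Proposition 2

(a) For each $(t,s)$, let $\bar a$ and $v$ be the mean and standard deviation of $a(x)=\ell(x,s)-m(t,s)$ under $\mu=P_{X|T=t}$. By (2), the event $\{T=t,S=s,B=0\}$ has probability $P_T(t)P_S(s)\bar a$. Given this event, $X$ has density $a/\bar a$ with respect to $\mu$. Given $\{T=t,S=s,B=1\}$, its law is $\mu$.

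Bound the mutual information by the average divergence from $\mu$, and use $D\le\log(1+\chi^2)$. This gives

$$I(X;B|S,T)\le\sum_{t,s:\,\bar a>0}P_T(t)P_S(s)\,\bar a\log\Big(1+\frac{v^2}{\bar a^2}\Big)\le c_0\sum_{t,s}P_T(t)P_S(s)\,v\le c_0\|\ell-1\| .$$

For sharpness, take $N=5$ and $M\to\infty$ in Example 1. Then $\|\ell-1\|=2\alpha$, and $\Delta$ tends to $h(\alpha,\beta)-h(\alpha,\beta/5)$, which is $\alpha\log5+o(\alpha)$ as $\alpha\to0$.

(b) Take $N=M=2$ in Example 1. As $\beta\to0$, we have $0<I(T;Y|S)=I(V;Y)=O(\beta^2)$, while (3) gives $\Delta=\frac\beta2\log2+O(\beta^2)$. Fix $\beta$ so that $I(T;Y|S)\le\delta\Delta$.

Now, independently with probability $1-\kappa$, replace $S$ by a new symbol and $Y$ by a fresh uniform bit. Both components vanish at the new symbol and are unchanged elsewhere, so $T$ remains equivalent to $V$. The quantities $I(T;Y|S)$, $I(X;Y|S)$, and $\|P_{X,S,Y}/R-1\|^2$ are all multiplied by $\kappa$. Choose $\kappa>0$ small enough. □

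### E. Proof of Theorem 2

(a) Fix $(x,s)$ with $\ell=\ell(x,s)>0$, and let $\mathsf E$ denote the average over $y\sim P_{Y|S=s}$. Define the functions of $y$

$$p=1+\gamma/\ell,\qquad v=(f\otimes g)/\ell,\qquad e=p-1-v,$$

and let $q$ be the fraction inside the parentheses in (4). Then $p,q\ge0$, $\mathsf Ep=\mathsf Eq=1$, and $v^+=q\,\mathsf Ev^+$. From $v^+\le p+e^-$ we get $\mathsf Ev^+\le1+\mathsf Ee^-$. Therefore

$$p=1+v+e\le(1+q)+q\,\mathsf Ee^-+e^+ .\tag{6}$$

Put $\rho=p/(1+q)$, $d=(\mathsf Ee^2)^{1/2}$, and $A^2=\mathsf E[\rho p]=\mathsf E[\rho^2q]+\mathsf E[\rho^2]$. Multiply (6) by $\rho$, average, and apply the Cauchy–Schwarz inequality:

$$\begin{aligned}A^2&\le1+\mathsf E[\rho q]\,\mathsf Ee^-+\mathsf E[\rho e^+]\\&\le1+\sqrt{\mathsf E[\rho^2q]\,\mathsf E[(e^-)^2]}+\sqrt{\mathsf E[\rho^2]\,\mathsf E[(e^+)^2]}\\&\le1+Ad .\end{aligned}$$

Hence $A\le d/2+\sqrt{1+d^2/4}$, that is, $\log A\le\operatorname{arsinh}(d/2)$. By (1) and Jensen's inequality, the excess log loss at $(x,s)$ is

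$$\mathsf E[p\log(2\rho)]\le\log(2A^2)\le\log2+2\operatorname{arsinh}(d/2).$$

When we average over $(x,s)$, the factor $1/\ell$ in $d$ cancels:

$$\mathbb E[d(X,S)]=\sum_{x,s:\,\ell>0}P_X(x)P_S(s)\sqrt{\mathsf E[(\gamma-f\otimes g)^2]}\le\eta .$$

The claim follows because $\operatorname{arsinh}$ is increasing and concave on $[0,\infty)$. For the bound on $\Delta_k$, take $f=f^*_{[k]}$ and $g_i=\sigma_ig_i^*$.

(b) Let $n\ge2$ and $\kappa=\frac\eta3\sqrt{1-1/n}<\frac13$. Let $X=(J,U,V,V')$ be uniform on $[n]\times[N]\times[N]\times[10]$. Generate $S=(J',S_1)$ and $Y=(Y_1,Y_2)$ as follows.

- With probability $1-\kappa$, set $J'=J$ and draw $Y_2$ uniformly. Generate $(S_1,Y_1)$ from $(U,V)$ as in Example 1, with $M=N$ and $\alpha=1/2$.
- Otherwise, draw $J'$ uniformly from $[n]\setminus\{J\}$, draw $(S_1,Y_1)$ uniformly, and set $Y_2=V'$.

Then $P_{S,Y}$ is uniform, and

$$\gamma=\frac{n(1-\kappa)}2\mathbb 1_{\{j=j'\}}\big(N\mathbb 1_{\{v=y_1\}}-1\big)+\frac{n\kappa}{n-1}\mathbb 1_{\{j\ne j'\}}\big(10\cdot\mathbb 1_{\{v'=y_2\}}-1\big).$$

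The second term has mean zero in each of $v'$ and $y_2$, and the first term depends on neither. The two terms therefore have orthogonal left singular spaces and orthogonal right singular spaces.

The first term has $k=n(N-1)$ nonzero singular values, all equal to $(1-\kappa)/2>\kappa$. The second has singular values at most $\kappa$ and norm $3\kappa\sqrt{n/(n-1)}=\eta$. Thus $\sum_{i>k}\sigma_i^2=\eta^2$, and $f^*_{[k]}(X)$ is equivalent to $(J,V)$.

The event $\{J=J'\}$ is determined by $(S,J,V)$, so $\Delta_k=(1-\kappa)\Delta'+\kappa\log10$, with $\Delta'$ given by (3). As $n,N\to\infty$, this tends to $\log2+\frac\eta3\log5>\log2+\eta/2$. □

### F. Proof of Theorem 3

*Upper bound.* Condition on $S=s$ throughout, and let

$$a=\max_y\mathbb P(Y=y),\qquad c=\sum_t\max_y\mathbb P(T=t,B=1,Y=y)\le\mathbb P(B=1).$$

By Proposition 1, guessing from $X$ is no more accurate than guessing from $(T,B)$. By (2), given $B=0$ the label has law $P_{Y|S=s}$, whatever the value of $T$. So the best accuracy from $X$ is at most $\mathbb P(B=0)\,a+c\le(1-c)a+c$.

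The best accuracy from $T$ is at least $\max\{a,c\}$. The difference is therefore at most $\min\{a,c\}(1-\max\{a,c\})\le1/4$.

*Sharpness.* Let $X=(U,V)$ have independent coordinates, with $U$ uniform on $[N]$, $\mathbb P(V=0)=1/4$, and $\mathbb P(V=v)=3/(4N)$ for $v\in[N]$. Set $\beta(0)=1$ and $\nu(0)=1/2$. For $v\in[N]$, set $\beta(v)=1/3$ and $\nu(v)=1/(2N)$. With probability $\beta(V)$, draw $S$ uniformly from $[N]$ and set $Y=V$. Otherwise, set $S=U$ and draw $Y$ from $\nu$.

Each branch has probability $1/2$, and $Y\sim\nu$ in both. Also, $S$ is uniform and independent of $(V,Y)$. It follows that $\gamma=\beta(v)(\mathbb 1_{\{y=v\}}/\nu(y)-1)$, so $T$ is a function of $V$. The best accuracy from $(V,S)$ is

$$\frac14+\frac34\Big(\frac13+\frac1{3N}\Big)=\frac12+\frac1{4N}.$$

The rule that guesses $0$ when $S=U$, and $V$ otherwise, has accuracy at least $\frac14+\frac12(1-\frac1N)$. The difference tends to $1/4$ as $N\to\infty$. □

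### G. Proof of Theorem 4

(a) The rows $\ell(x,\cdot)$ lie in an affine space of dimension $\bar K$, and their distances in $L^1(P_S)$ are at most $2$. By volume comparison, a maximal $\delta$-separated set of rows has at most $(1+4/\delta)^{\bar K}$ elements. Let $W$ index an element $\ell_W$ of this set within distance $\delta$ of $\ell(X,\cdot)$.

By Proposition 1, $I(X;Y|S,T,W)\le I(X;B|S,T,W)$. The right side depends only on the law of $(X,S,B)$, in which $\mathbb P(B=1|x,s)=\theta\triangleq m/\ell$. Let $\hat\theta=m/\max\{m,\ell_W\}$, with $\hat\theta=0$ when $m=0$. Checking the cases $\ell_W\ge m$ and $\ell_W<m$ gives $\ell\,|\theta-\hat\theta|\le|\ell-\ell_W|$.

Let $\xi$ be uniform on $[0,1]$ and independent of $(X,S)$. Realize $B=\mathbb 1_{\{\xi\le\theta\}}$, and put $\hat B=\mathbb 1_{\{\xi\le\hat\theta\}}$. Then $\mathbb P(B\ne\hat B)\le\delta$, and $\hat B$ is independent of $X$ given $(S,T,W)$. Hence

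$$I(X;B|S,T,W)\le I(X;\hat B|S,T,W)+H(B\oplus\hat B)\le h(\delta,1-\delta).$$

(b) Choose $N=r+1$ so that (3), with $M=N$ and $\alpha=1/2$, is at least $\log2-\delta$. Let $X=(U_1,\dots,U_n,V)$ be uniform on $[N]^{n+1}$, and let $J$ be independent and uniform on $[n]$. Generate $(S_1,Y)$ from $(U_J,V)$ as in Example 1, and set $S=(J,S_1)$. Then

$$\ell-1=\tfrac12\big(N\mathbb 1_{\{u_j=s_1\}}-1\big),\qquad\gamma=\tfrac12\big(N\mathbb 1_{\{v=y\}}-1\big).$$

Thus $K=r$, $\bar K=nr$, $T$ is equivalent to $V$, and $\Delta$ is still given by (3).

If $W-X-(S,Y)$ is a Markov chain, then $I(X;Y|S,T,W)=\Delta-I(W;Y|S,V)$. By data processing and the independence of the coordinates of $X$,

$$I(W;Y|S,V)\le I(W;S_1,Y|J,V)\le I(W;U_J|J,V)=\frac1n\sum_{j=1}^nI(W;U_j|V)\le\frac{I(W;X)}n .$$

This proves the claim. □
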